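# Faster optimistic planning of deterministic systems by local value approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a deterministic system with $K$ actions and discount factor $\gamma$. After $n$ node expansions, the optimistic planner of Hren and Munos returns an action with regret $O(n^{-\log(1/\gamma)/\log\kappa})$, where $\kappa\le K$ is the branching factor of the near-optimal nodes. Can a planner do better by noticing that different nodes have similar futures? We give an anytime algorithm whose regret, under the same hypothesis and up to a logarithmic factor, is $n^{-(\log(1/\gamma)+\sigma\log K)/\log\kappa}$. The number $\sigma\ge0$, which the algorithm does not know, measures how little the value function varies within clusters of near-optimal nodes. Every system admits $\sigma=0$, and the earlier theorem is then recovered. We have $\sigma>0$ for every Lipschitz system on a bounded subset of $\mathbb R^D$ and, in any dimension, for every system that forgets its past geometrically. For every Lipschitz constant $L>1$ we prove that the new exponent is minimax optimal, and that planners using only rewards and equality of states cannot exceed the old one.

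## 1 Introduction

We study how to choose a good action in a deterministic system with discounted rewards, using $n$ calls to a model. The budget $n$ need not be known in advance. Hren and Munos [HM08] showed that uniform exploration of the look-ahead tree has regret of order $n^{-\log(1/\gamma)/\log K}$. Their main theorem assumes that the proportion of $\epsilon$-optimal nodes is $O(\epsilon^\beta)$ and sets $\kappa=K\gamma^\beta$. It states that optimistic exploration has exponentially small regret if $\kappa=1$, and otherwise has regret

$$O(n^{-\alpha}),\qquad \alpha\stackrel{\rm def}{=}\frac{\log(1/\gamma)}{\log\kappa}.$$

They end by suggesting that the search be combined with a local approximation of the value function. This paper determines how much such a combination gains.

Later work extended the theorem to noisy rewards [BM10] and to unknown reward scales and decay rates [BGHV19]; see also [Mun14]. Leurent and Maillard [LM20] reduce the branching factor by merging nodes that reach the same state. Upper bounds on the value have also been learned across successive planning calls [BDB16].

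The closest result is due to Belomestny [Bel26b, Theorem 1], following [Bel26a]. He considers non-expansive dynamics of smoothness $k\ge1$ on $[0,1]^D$. The rewards and the class parameters are known, and any state may be queried. He shows that the optimal exponent for estimating the value of one state is $\log(1/\gamma)/\log K+k/D$, and attains it with a uniform tree on top of a grid. This worst-case rate does not improve when near-optimal nodes are rare, while the rate $n^{-\alpha}$ does not improve when the system is regular.

Our main result (Theorem 1) shows that **the two gains multiply**. Under the hypothesis of [HM08], we obtain the exponent

$$\frac{\log K}{\log\kappa}\left(\frac{\log(1/\gamma)}{\log K}+\sigma\right)=\frac{\log(1/\gamma)+\sigma\log K}{\log\kappa}.$$

For $L$-Lipschitz dynamics in dimension $D$, we have $\sigma=1/D$ if $\gamma L\le1$, and $\sigma=\log(1/\gamma)/(D\log L)$ otherwise. For example, take $K=D=2$, $\gamma=0.9$, $\kappa=1.5$ and $L=k=1$. The exponents of [HM08], of [Bel26b] and of this paper are then $0.26$, $0.65$ and $1.11$. For systems that forget their past at rate $\lambda$, the exponent is $\log(1/(\gamma\lambda))/\log\kappa$ whatever the dimension, and the states need not be observed. The algorithm expands only nodes that it has reached. It is given $\gamma$ and a distance between nodes, and none of $\kappa,\sigma,L,D,\lambda$.

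Several ingredients are classical. Keeping the best path into each cell is used in motion planning [PF16] and in reduced-state decoding [EQ88]. The clustering rule is that of Gonzalez [Gon85], and polynomially decreasing widths appear in [BGHV19].

Section 2 gives the notation. Section 3 builds the local approximation, and Section 4 uses it to guide the search. Section 5 proves the lower bounds.

## 2 Planning with finite resources and a distance

The system has state space $X$, actions $A=\{0,\dots,K-1\}$ with $K\ge2$, dynamics $f$ and rewards $r\in[0,1]$. Let $0<\gamma<1$ and $H=1/(1-\gamma)$. Write $V^*$ and $Q^*$ for the optimal value functions.

A node $i$ is a finite word of actions, of depth $|i|$. It leads from the initial state to a state $x_i$ and collects a discounted reward $u_i$ on the way. Set $V_i=V^*(x_i)$ and $v_i=u_i+\gamma^{|i|}V_i$, and let $v^*$ be the value of the root. Then

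$$u_i\le v_i\le u_i+H\gamma^{|i|},\qquad v_i=\max_a v_{ia}\le v^*. \tag{1}$$

A node is *optimal* if $v_i=v^*$. Every optimal node has an optimal child.

Expanding a node costs one unit and generates its $K$ children, with their states and rewards. If action $a$ is returned after $n$ expansions, the regret is $R(n)=v^*-v_a$. Our planner returns the first action of a generated node with the largest $u$-value, so

$$R(n)\le v^*-u_i\quad\text{for every generated node } i. \tag{2}$$

Define the sets of near-optimal nodes

$$\mathcal N_d(\tau)\stackrel{\rm def}{=}\{i:\ |i|=d,\ v_i\ge v^*-\tau H\gamma^d\}.$$

For $\kappa\in[1,K]$, let $\beta$ be given by $\kappa=K\gamma^\beta$.

**Assumption 1.** *For some $\nu\in[0,\beta]$ and $C\ge1$, we have $|\mathcal N_d(\tau)|\le C\max(1,\tau^\nu\kappa^d)$ for all $d\ge0$ and $0<\tau\le1$.*

The hypothesis of [HM08, Theorem 3] reads $|\mathcal N_d(\tau)|\le cH^\beta\tau^\beta\kappa^d$ for $d\ge d_0$, so it implies Assumption 1 with $\nu=\beta$. We add the maximum with $1$ because each depth contains an optimal node, however small $\tau$ is. The case $\nu=0$ is the weaker condition $|\mathcal N_d(1)|\le C\kappa^d$, which is the form used in most later work.

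Assumption 1 implies that, for integers $q\ge0$,

$$|\mathcal N_d(\tau)|\le CK^q\kappa^d\quad\text{whenever }\tau\gamma^q\le1. \tag{3}$$

This is trivial for $d<q$. For $d\ge q$, every node of $\mathcal N_d(\tau)$ has an ancestor in $\mathcal N_{d-q}(1)$.

The planner is given a pseudo-metric $\rho$ between nodes of equal depth. We use two examples. The *state distance* is $\|x_i-x_j\|$. The *suffix distance* between $i\ne j$ is $2^{-\ell}$, where $\ell$ is the length of their longest common suffix. The latter is available in every system.

Let $\delta_d(m)$ be the smallest $\delta$ such that $\mathcal N_d(4)$ can be split into at most $m$ sets of diameter at most $\delta$. Define

$$\eta(m)\stackrel{\rm def}{=}\sup_{d}\ \max\big\{|V_i-V_j|:\ i,j\in\mathcal N_d(4),\ \rho(i,j)\le2\delta_d(m)\big\}.$$

Only near-optimal nodes enter this definition, and $\eta(m)\le H$ always holds.

We also recall the basic property of the optimistic planner, which always expands a leaf with the largest index $u_i+H\gamma^{|i|}$.

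**Proposition 1 ([HM08]).** *Every node $i$ expanded by the optimistic planner satisfies $u_i\ge v^*-H\gamma^{|i|}$. In particular $i\in\mathcal N_{|i|}(1)$.*

*Proof.* Some leaf is optimal, and by (1) its index is at least $v^*$. □

## 3 Local approximation of the value

### 3.1 The algorithm

To split a finite set $P$ into at most $m$ cells, choose any point as the first centre. Repeatedly add a point farthest from the current centres, until there are $m$ centres or $P$ is exhausted. Assign each point to a nearest centre. Then

$$P\subset\mathcal N_d(4)\quad\Longrightarrow\quad|V_i-V_j|\le\eta(m)\ \text{ for all } i,j \text{ in the same cell}. \tag{4}$$

To see this, let $\varrho$ be the largest distance from a point to its centre. If $\varrho>0$, that point and the $m$ centres are pairwise at distance at least $\varrho$. Two of them lie in the same set of the partition defining $\delta_d(m)$. Thus $\varrho\le\delta_d(m)$, and every cell has diameter at most $2\delta_d(m)$.

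The next procedure estimates the values of a set of nodes by looking ahead from all of them at once.

> **Algorithm 1** Probe$(S,m)$, for a nonempty set $S$ of generated nodes of depth $d$
>
> Set $S_0=S$, $J=\lfloor\sqrt m\rfloor$ and $m_l=\lfloor m/(l+1)^2\rfloor$. For $l=0,\dots,J-1$:
>
> 1. Let $P_l=\{i\in S_l:\ u_i\ge\max_{j\in S_l}u_j-2H\gamma^{d+l}\}$.
> 2. Split $P_l$ into at most $m_l$ cells. In each cell choose a node with the largest $u$-value. Write $\pi(i)$ for the node chosen in the cell of $i$.
> 3. Expand the chosen nodes, and let $S_{l+1}$ be the set of their children.
>
> Set $W=0$ on $S_J$ and on each $S_l\setminus P_l$. For $l=J-1,\dots,0$ and $i\in P_l$, set
> $$W_i=\max_a\big[r(x_{\pi(i)},a)+\gamma W_{\pi(i)a}\big].$$
> **return** $(W_i)_{i\in S}$

A probe makes at most $\sum_l m_l<2m$ expansions.

### 3.2 Analysis

Define

$$E(m)\stackrel{\rm def}{=}\sum_{l<J}\gamma^l\eta(m_l)+H\gamma^J.$$

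The estimate $W$ may be much too low at poor nodes. The next lemma shows that it never overestimates by much, and that it is accurate at optimal nodes.

**Lemma 1.** *Suppose that $S$ contains an optimal node $i_0$, and write $E=E(m)$. Then:*

*(a) $W_i\le V_i+2E$ for all $i\in S$, and $W_{i_0}\ge V_{i_0}-2E$;*

*(b) some node $i\in\bigcup_l S_l$ satisfies $u_i\ge v^*-2E\gamma^d$.*

*Proof.* Write $\eta_l=\eta(m_l)$. Let $l^*\le J$ be the smallest $l\ge0$ with $H\gamma^l\le E$. For $l\le l^*$ we construct nodes $i_l\in S_l$ such that

$$v_{i_l}\ge v^*-\gamma^d\sum_{k<l}\gamma^k\eta_k. \tag{5}$$

Suppose that $l<l^*$ and that $i_l$ has been constructed. Since $E<H\gamma^l$, (5) and (1) give $u_{i_l}\ge v^*-2H\gamma^{d+l}$. All $u$-values are at most $v^*$, so $i_l\in P_l$. Moreover, every $i\in P_l$ satisfies

$$v_i\ge u_i\ge u_{i_l}-2H\gamma^{d+l}\ge v^*-4H\gamma^{d+l}.$$

Hence (4) applies, and

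$$|V_i-V_{\pi(i)}|\le\eta_l\quad\text{for all } i\in P_l. \tag{6}$$

Let $i_{l+1}$ be a child of $\pi(i_l)$ with the largest $v$-value. As $u_{\pi(i_l)}\ge u_{i_l}$, we have $v_{i_{l+1}}=v_{\pi(i_l)}\ge v_{i_l}-\gamma^{d+l}\eta_l$. This completes the construction.

Part (b) follows, since $u_{i_{l^*}}\ge v^*-E\gamma^d-H\gamma^{d+l^*}\ge v^*-2E\gamma^d$.

For (a), let $\Delta_l=\max_{i\in S_l}(W_i-V_i)_+$. For $l<l^*$, the Bellman equation and (6) give

$$\Delta_l\le\eta_l+\gamma\Delta_{l+1},\qquad V_{i_l}-W_{i_l}\le\eta_l+\gamma(V_{i_{l+1}}-W_{i_{l+1}}).$$

Both $V$ and $W$ take values in $[0,H]$. Therefore $\Delta_0$ and $V_{i_0}-W_{i_0}$ are at most $\sum_{l<l^*}\gamma^l\eta_l+H\gamma^{l^*}\le2E$. □

## 4 Guided planning

### 4.1 The algorithm

A sweep first expands every node that could be optimal. When this becomes too expensive, it uses probes to decide which nodes to keep.

> **Algorithm 2** Sweep$(m)$
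>
> Let $S$ be the set of children of the root. Below, $d$ is the current depth of $S$.
>
> *Phase 1.* Remove from $S$ the nodes with $u_i<\max_{j\in S}u_j-H\gamma^d$. If expanding all of $S$ would bring the cost of this phase above $m$, go to Phase 2. Otherwise expand $S$, replace it by its children, and repeat.
>
> *Phase 2.* For $j=1,\dots,\lfloor\sqrt m\rfloor$, with $k_j=\lfloor m/j^2\rfloor$:
>
> 1. Compute $W=$ Probe$(S,k_j)$.
> 2. Select the $k_j$ nodes of $S$ with the largest scores $u_i+\gamma^dW_i$, or all of $S$ if it has fewer nodes.
> 3. Expand the selected nodes and replace $S$ by their children.

A sweep costs at most $m+3\sum_jk_j\le6m$. The anytime planner alternates sweeps with optimistic planning.

> **Algorithm 3** Guided planning
>
> For $m=1,2,4,\dots$, while resources remain:
>
> 1. Continue the optimistic planner, on its own tree, until it has made $m$ expansions in total.
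> 2. If all the nodes it has expanded have depth less than $\sqrt m$, run Sweep$(m)$.
>
> **return** the first action of a generated node with the largest $u$-value, including the nodes generated in probes.

We count expansions only. The clustering additionally takes $O(Kn^2)$ evaluations of $\rho$.

### 4.2 Analysis

**Theorem 1.** *Let Assumption 1 hold with $\kappa>1$, and let $n\ge13$. Let $B\ge1$ and $\sigma\ge0$ be such that $\eta(m)\le Bm^{-\sigma}$ for $1\le m\le n$. Define*

$$\theta\stackrel{\rm def}{=}\alpha+(1+\alpha\nu)\sigma.$$

*Then the regret of guided planning satisfies both*

$$R(n)\le c\,B\,n^{-\alpha-\sigma} \tag{7}$$

*and*

$$R(n)\le c\,B^{1+\alpha\nu}\Big(\frac{n}{\log^2n}\Big)^{-\theta}, \tag{8}$$

*where $c$ depends only on $\gamma,K,\kappa,\nu,C,\sigma$. For $\nu=\beta$, we have $\theta=(\log(1/\gamma)+\sigma\log K)/\log\kappa$.*

*In the case $\kappa=1$, if $|\mathcal N_d(1)|\le C'$ for all large $d$, then $R(n)=O(\gamma^{n/C'})$.*

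*Proof.* By the end of round $m$, at most $m+6(2m)=13m$ expansions have been made. So some round with $n/26<m\le n/13$ has been completed. If its sweep was skipped, Proposition 1 and (2) give $R(n)\le H\gamma^{\sqrt m}$, which implies (7) and (8). Assume from now on that the sweep was run. Since $R(n)\le H$, we may also assume that $m$ exceeds a constant depending only on the listed parameters.

Using $\lfloor y\rfloor\ge y/2$ for $y\ge1$, we get for $1\le k\le n$

$$E(k)\le 2^\sigma Bk^{-\sigma}\sum_{l\ge0}\gamma^l(l+1)^{2\sigma}+H\gamma^{\sqrt k-1}\le c_1Bk^{-\sigma}. \tag{9}$$

*Proof of (7).* By (1), Phase 1 never removes an optimal node. Thus $\max_Su\ge v^*-H\gamma^d$, and the nodes that remain belong to $\mathcal N_d(2)$. Let $h\ge1$ be the depth at which Phase 2 starts. The stopping rule and (3) give

$$m<\sum_{d\le h}|\mathcal N_d(2)|=O(\kappa^h).$$

Hence $\gamma^h=(\kappa^h)^{-\alpha}=O(m^{-\alpha})$. Lemma 1(b), applied to the first probe, gives $R(n)\le2E(m)\gamma^h=O(Bm^{-\alpha-\sigma})$.

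*Proof of (8).* Let $j_1=\lceil\theta\log m/\log(1/\gamma)\rceil$. For large $m$ we have $j_1\le\sqrt m$ and $m/(2j_1^2)>C$. If $S$ contains an optimal node at the start of step $j_1$ of Phase 2, this node has depth at least $j_1$. Then $R(n)\le H\gamma^{j_1}\le Hm^{-\theta}$.

Otherwise, at some step $j<j_1$, the set $S$ contains an optimal node $i_0$ that is not selected. Let $d$ be its depth, and set

$$k=k_j\ge\frac{m}{2j_1^2},\qquad \bar E=c_1Bk^{-\sigma},\qquad \tau=4\bar E/H.$$

By Lemma 1(a) and (9), each of the $k$ selected nodes $i$ satisfies

$$v_i+2\bar E\gamma^d\ \ge\ u_i+\gamma^dW_i\ \ge\ u_{i_0}+\gamma^dW_{i_0}\ \ge\ v^*-2\bar E\gamma^d.$$

Thus $|\mathcal N_d(\tau)|\ge k>C$.

If $\tau\le1$, Assumption 1 gives $k\le C\tau^\nu\kappa^d$, that is, $\gamma^d\le(C\tau^\nu/k)^\alpha$. Lemma 1(b), applied to the probe of step $j$, then yields

$$R(n)\le2\bar E\gamma^d=O(\bar E^{1+\alpha\nu}k^{-\alpha}).$$

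If $\tau>1$, the same bound holds, because (7) gives $R(n)=O(\bar Ek^{-\alpha})$ and $\bar E>H/4$. In both cases $R(n)=O(B^{1+\alpha\nu}k^{-\theta})$, which proves (8).

*The case $\kappa=1$.* By Proposition 1, after $t$ expansions the optimistic planner has reached depth at least $t/C'-O(1)$. This exceeds $\sqrt t$ for large $t$, so only finitely many sweeps are run. The optimistic planner therefore receives $n-O(1)$ expansions, and Proposition 1 and (2) give the bound. □

**Remark 1.** The choice $B=H$, $\sigma=0$ is valid for every system and every $\rho$. So Theorem 1 contains [HM08, Theorem 3] with no logarithmic loss, and with the same constant in the exponential rate (take $C'=cH^\beta$, with their constant $c$). For $\kappa>1$, the exponent is strictly larger as soon as $\sigma>0$.

We now give two classes where $\sigma>0$. All norms are sup norms. Call a system *$(L,D)$-Lipschitz with constant $\Lambda$* if $X\subset\mathbb R^D$ has diameter at most $\Lambda$, each $r(\cdot,a)$ is $\Lambda$-Lipschitz, and each $f(\cdot,a)$ is $L$-Lipschitz. Set

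$$s\stackrel{\rm def}{=}1\ \text{ if }\gamma L\le1,\qquad s\stackrel{\rm def}{=}\frac{\log(1/\gamma)}{\log L}\ \text{ if }\gamma L>1.$$

**Corollary 1.** *Consider an $(L,D)$-Lipschitz system satisfying Assumption 1 with $\kappa>1$, and use the state distance. Then (7) and (8) hold with $\sigma=s/D$. One may take $B=O(1)$ if $\gamma L\ne1$, and $B=O(\log n)$ if $\gamma L=1$.*

*Proof.* Cutting a cube into equal subcubes gives $\delta_d(m)\le2\Lambda m^{-1/D}$. Play the same actions from two states at distance $\delta$. This shows that their $Q^*$-values, and hence their $V^*$-values, differ by at most $\sum_t\gamma^t\min(1,\Lambda L^t\delta)$. The sum is $O(\delta)$ if $\gamma L<1$. Otherwise, split it at $t=\log_L(1/\delta)$. For small $\delta$ this gives $O(\delta\log(1/\delta))$ if $\gamma L=1$, and $O(\delta^s)$ if $\gamma L>1$. □

Say that a system *forgets at rate* $\lambda\in(0,1)$ if there is a constant $\Gamma$ such that

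$$|Q^*(x_{iz},a)-Q^*(x_{jz},a)|\le\Gamma\lambda^{|z|}$$

for all nodes $i,j$ of equal depth, all words $z$ and all actions $a$. By the preceding proof, this holds when the dynamics are $\lambda$-Lipschitz and the rewards are Lipschitz on a bounded metric space of any dimension.

**Corollary 2.** *Let $\kappa>1$, let the system forget at rate $\lambda$, and use the suffix distance. Suppose that either*

*(a) Assumption 1 holds with $\nu=\beta$; or*

*(b) Assumption 1 holds with $\nu=0$, and the same $C$, from every reachable state.*

*Then, for some constant $p$,*

$$R(n)=O\Big(n^{-\frac{\log(1/(\gamma\lambda))}{\log\kappa}}\log^pn\Big).$$

*For an $(L,D)$-Lipschitz system with $L=\lambda<1$, the same holds with the state distance.*

*Proof.* Group the nodes of $\mathcal N_d(4)$ by their last $\ell$ letters, or into singletons if $d<\ell$. Let $Z(\ell)$ be the largest number of groups over all $d$. If $Z(\ell)\le m$, then $\delta_d(m)\le2^{-\ell}$ for the suffix distance, and $\delta_d(m)\le\Lambda\lambda^\ell$ for the state distance. In both cases

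$$Z(\ell)\le m\quad\Longrightarrow\quad\eta(m)=O(\lambda^\ell). \tag{10}$$

Since $Z(\ell)\le K^\ell$, we may take $\sigma=\log(1/\lambda)/\log K$. Under (a), the claim is then (8).

Assume (b). We first show that, for a constant $C_1$,

$$Z(k+t)\le C_1\kappa^tZ(k)\quad\text{whenever }\lambda^k\le\gamma^t. \tag{11}$$

For a word $z$ of length $t$, let $y_0=y,y_1,\dots$ be the trajectory that it produces from a state $y$, and set

$$G(y,z)=\sum_{l<t}\gamma^l\,[V^*(y_l)-Q^*(y_l,z_l)].$$

Telescoping gives $v_i-v_{iz}=\gamma^{|i|}G(x_i,z)$. If $i$ and $j$ have equal depth and the same last $k$ letters, then $|G(x_i,z)-G(x_j,z)|\le2\Gamma H\lambda^k$.

Let $d\ge t$. Group $\mathcal N_{d-t}(4)$ by the last $k$ letters and fix one representative in each group. If $iz\in\mathcal N_d(4)$ with $|z|=t$, then $i\in\mathcal N_{d-t}(4)$ and $G(x_i,z)\le4H\gamma^t$. The representative $j$ of $i$ therefore satisfies $G(x_j,z)\le(4+2\Gamma)H\gamma^t$. By (3), applied from the state $x_j$, at most $C_1\kappa^t$ words $z$ have this property. The pair $(j,z)$ determines the group of $iz$, so there are at most $C_1\kappa^tZ(k)$ groups. For $d<t$, (3) gives this bound directly. This proves (11).

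Let $\vartheta=\log(1/\lambda)/\log(1/(\gamma\lambda))$. Then (11) applies with $t=\lfloor\vartheta\ell\rfloor$ and $k=\ell-t$. While $\ell\ge2/\vartheta$, we have $k\le(1-\vartheta/2)\ell$, so $O(\log\ell)$ applications reduce $\ell$ to a constant. Thus $Z(\ell)=O((\ell+1)^{p_0}\kappa^\ell)$ for some $p_0$. By (10), we may take $\sigma=\log(1/\lambda)/\log\kappa$ and $B=O(\log^{p_0\sigma}n)$. The claim is then (7). □

**Remark 2.** When a global approximation is available, the logarithm in (8) can be removed by the usual argument for search with an accurate heuristic (compare [DRS07]). Suppose that $\|W-V^*\|_\infty\le e=Bn^{-\sigma}$, with $e$ known and $\sigma>0$. Run the optimistic planner with the index $u_i+\gamma^{|i|}(W(x_i)+e)$.

As in Proposition 1, every expanded node has index at least $v^*$. It therefore lies in $\mathcal N_{|i|}(\tau)$ with $\tau=2e/H$, which is at most $1$ for large $n$. The largest expanded depth $h$ satisfies

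$$n\le C(h+1)+C\tau^\nu\kappa^{h+1}/(\kappa-1).$$

Hence either $h+1\ge n/(2C)$ or $\kappa^h=\Omega(n\tau^{-\nu})$. In both cases, the first action of a deepest expanded node has regret at most $2e\gamma^h=O(n^{-\theta})$. The index of that node estimates $v^*$ with the same accuracy.

Such a $W$ costs $O(n)$ calls if $X$ and the class parameters are known and every state may be queried:

- For Lipschitz systems with $\gamma L\ne1$, solve the Bellman equation on a net of $n$ states with nearest-neighbour rounding (compare [CT91]). The error satisfies $e\le O(n^{-s/D})+\gamma e$, so $\sigma=s/D$.
- For the dynamics of smoothness $k$ studied in [Bel26b], Section 3.5 of that paper constructs $W$ with error $O(n^{-k/D})$. With $\nu=\beta$, its exponent is therefore multiplied by $\log K/\log\kappa$, for every $k\ge1$.

## 5 Lower bounds

In this section planners may be randomized and may know $n$. The hard system depends on $n$, as in [HM08, Theorem 1]. This is necessary, because on a fixed system the returned action is eventually optimal. Fix an integer $q\ge0$ with $2H\gamma^{q+1}<1$.

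### 5.1 The construction

**Lemma 2.** *Consider $M\ge4n$ systems indexed by secrets $\omega$, each with a distinguished action $\omega_0$. Suppose that:*

- *every possible expansion has a default answer, which it receives in all the systems except at most one;*
- *in system $\omega$, every first action other than $\omega_0$ has regret at least $\epsilon$;*
- *no action equals $\omega_0$ for more than $M/2$ secrets.*

*Then every planner making $n$ expansions has expected regret at least $\epsilon/4$ in one of these systems.*

*Proof.* Fix the random seed and run the planner on the default answers. The run is identical in all but at most $n\le M/4$ of the systems. Its output equals $\omega_0$ in at most $M/2$ of them. So the regret is at least $\epsilon$ in at least $M/4$ systems. Average over secrets and seeds. □

Our hard systems depend on time. The next lemma shows that, when $L>1$, time can be stored without an extra dimension. Let $\mu=\sqrt L$, let $F$ be a nonempty set of at most four times, and put $w_t=\sum_{e\in F}\mu^{-|t-e|}$ for $t\ge0$. Then $w_{t+1}/w_t\in[1/\mu,\mu]$ and $w_t\le4$. Also $w_e\ge1$ for $e\in F$, and $\sum_tw_t$ is bounded in terms of $L$.

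**Lemma 3.** *Consider a system on $\mathbb N\times[0,1]^D$ with transitions $(t,y)\mapsto(t+1,g_{t,a}(y))$. Suppose that $g_{t,a}$ is $(Lw_t/w_{t+1})$-Lipschitz, which holds in particular if it is $1$-Lipschitz. Suppose that the rewards are $1$-Lipschitz in $y$, and that they depend only on the action on each interval of times disjoint from $F$. Then the states can be relabelled, in a way depending only on $F$, $L$ and $D$, so that the system is $(L,D)$-Lipschitz with a constant $\Lambda$ depending only on $L$.*

*Proof.* Let $\xi=(\mu-1)/(2\mu)$ and $c_t=\sum_{k<t}w_k$. Place $(t,y)$ at the point $c_t(1,\dots,1)+\xi w_ty$. The image is bounded in terms of $L$. Between states with equal times, the dynamics are $L$-Lipschitz and the rewards are $(1/\xi)$-Lipschitz.

For $t<t'$, let $\Delta=c_{t'}-c_t$. Since $w_t\le\Delta$ and $w_{t'}\le\mu\Delta$, the distance between states with these times lies in $[(1-\xi)\Delta,(1+\xi\mu)\Delta]$. In particular the relabelling is injective. Since $c_{t'+1}-c_{t+1}\le\mu\Delta$, one transition multiplies this distance by at most $\mu(1+\xi\mu)/(1-\xi)=L$.

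Finally, if the two states have different rewards for the same action, then $[t,t']$ meets $F$, so $\Delta\ge1/\mu$. The rewards are therefore $\mu/(1-\xi)$-Lipschitz between such states. □

We next control the number of near-optimal nodes. Given integers $1\le\ell\le h$, call the $\ell$ times $0$ and $h-\ell+1,\dots,h-1$ *free*. A *secret* is an infinite action sequence $\omega$ that is zero at all other times. There are $M=K^\ell$ secrets. The *base reward* is $1/2$ if the time is free or the action is $0$, and is $0$ otherwise.

**Lemma 4.** *Suppose that the return of each path is its base return plus a bonus in $[0,\epsilon]$. Suppose that the path $\omega$ has bonus $\epsilon$, and that paths differing from $\omega$ at a free time have bonus $0$. Then every first action other than $\omega_0$ has regret at least $\epsilon$. If $\nu\in[0,\beta]$ and*

$$(\epsilon\gamma^{-h})^\nu\kappa^h\ge c_0M, \tag{12}$$

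*then Assumption 1 holds with $C=K^q\max(K,H^\nu/c_0)$.*

*Proof.* We have $v^*=H/2+\epsilon$. Differing from $\omega$ at a free time loses at least $\epsilon$, which gives the first claim.

Let $\tau\le1$. A nonzero action at a non-free time $t$ loses at least $\gamma^t/2$, which exceeds $H\gamma^d$ if $t<d-q$. So the non-free letters of a node in $\mathcal N_d(\tau)$ can be chosen in at most $K^q$ ways.

If $\tau H\gamma^d<\epsilon$, the free letters are forced. Otherwise they can be chosen in at most $\max(K,MK^{-(h-d)_+})$ ways. In that case, using $1\le\kappa\gamma^{-\nu}\le K$ and (12),

$$\tau^\nu\kappa^d\ge\Big(\frac{\epsilon\gamma^{-h}}{H}\Big)^\nu\kappa^h(\kappa\gamma^{-\nu})^{d-h}\ge c_0H^{-\nu}MK^{-(h-d)_+}.$$

This gives the stated constant. □

### 5.2 Analysis

In the three theorems below, the constants $\Lambda$, $C$ and $c>0$ depend only on $\gamma,K,L,D,\kappa,\nu$.

**Theorem 2.** *Let $L>1$, $D\ge1$, $\kappa\in(1,K]$, $\nu\in[0,\beta]$ and $\sigma=s/D$. There are constants $\Lambda,C,c$ such that, for every $n\ge1$ and every planner, some $(L,D)$-Lipschitz system satisfying Assumption 1 has*

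$$\mathbb E\,R(n)\ge c\,n^{-\theta}.$$

*This holds even if the planner knows $X$ and $r$ and may expand arbitrary states.*

*Proof.* As in [Bel26a], we record actions as digits and hide a bump in the dynamics. We then amplify the bump, and apply Lemmas 3 and 4.

Let $\ell$ be the smallest multiple of $D$ with $M=K^\ell\ge4n$, and let $\delta=M^{-1/D}$. Let $h$ be the smallest integer with $\kappa^h\ge M^{1+\nu\sigma}$. Since $\kappa\le K$, we have $h\ge\ell$. Set $k=0$ if $\gamma L\le1$, and $k=\lfloor\log_L(1/\delta)\rfloor$ otherwise. Put $T=h+1+k$ and $F=\{0,h-\ell+1,h,T\}$.

Start from $y=0$. At free times apply

$$y\mapsto\big(y_2,\dots,y_D,(y_1+a)/K\big),$$

and at the other times before $h$ leave $y$ unchanged. At time $h$, the $M$ choices of free letters lead bijectively to the points of the grid $\{0,\delta,\dots,1-\delta\}^D$. Let $y^\omega$ be the point reached by $\omega$. In system $\omega$, set

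$$g_{h,a}(y)=\big((\delta/2-\|y-y^\omega\|)_+,0,\dots,0\big),$$

$$g_{t,a}(y)=\big(\min(1,Lw_ty_1/w_{t+1}),0,\dots,0\big)\quad\text{for } h<t<T.$$

From time $T$ on, leave $y$ unchanged. The reward is the base reward, plus $y_1/2$ at time $T$. Lemma 3 applies.

A path that differs from $\omega$ at a free time has $y_1=0$ at time $T$. Each multiplier $Lw_t/w_{t+1}$ exceeds $1$, so all other paths have

$$y_1=\min\Big(1,\frac{\delta L^kw_{h+1}}{2w_T}\Big)\ge\frac{\delta L^k}{8\mu}$$

at time $T$. If $\gamma L>1$, then $\delta L^k\ge1/L$ and $\gamma^k\ge\delta^s$. Thus, for either choice of $k$, the bonus $\epsilon=\gamma^Ty_1/2$ satisfies

$$\epsilon\ge\frac{\gamma^{h+1}\delta^s}{16\mu L}=c_2\gamma^hM^{-\sigma}.$$

So (12) holds with $c_0=c_2^\nu$, and Lemma 4 applies. The choice of $h$ gives $\gamma^h\ge\gamma M^{-\alpha(1+\nu\sigma)}$. Hence $\epsilon\ge c_2\gamma M^{-\theta}$, where $M\le4nK^D$.

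The bumps of different secrets are nonzero on disjoint sets. Lemma 2, with the default answers given by the system without a bump, concludes the proof. □

Together with Corollary 1, this identifies $\theta$ as the minimax exponent for all $L>1$. When $\gamma L\ne1$, the bounds match up to a constant for $\nu=0$, and for every $\nu$ under the stronger access of Remark 2.

The next result shows that the gain cannot come from a better analysis of the planners in [HM08, BM10, BGHV19, LM20].

**Theorem 3.** *Let $L,D,\kappa,\nu$ be as in Theorem 2. Consider a planner that observes only the rewards and which generated nodes have equal states. For every $n\ge1$, some $(L,D)$-Lipschitz system satisfying Assumption 1 has $\mathbb E\,R(n)\ge c\,n^{-\alpha}$.*

*Proof.* Take the smallest $\ell$ with $M=K^\ell\ge4n$, the smallest $h$ with $\kappa^h\ge M$, and $F=\{0,h-\ell+1,h\}$. Choose numbers $\chi_{t,a}\in(0,1/4)$ which, together with $1$, are linearly independent over $\mathbb Q$.

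Only the coordinate $y_1$ changes, and it starts at $1$. In system $\omega$, the action $a=\omega_t$ leaves it unchanged at time $t$, and any other action replaces it by $y_1/4+\chi_{t,a}<1/2$. Add $(y_1-1/2)_+$ to the base reward at time $h$. Lemmas 3 and 4 apply, with $\epsilon=\gamma^h/2=\Omega(n^{-\alpha})$ and $c_0=2^{-\nu}$.

The number $\chi_{t,a}$ has a nonzero rational coefficient in $y_1$ exactly when the wrong action $a$ was played at time $t$. So distinct nodes have distinct states. The observed rewards differ from the base rewards only when the node of depth $h$ on the path $\omega$ is expanded. Lemma 2 concludes the proof. □

Finally, we treat non-expansive and contracting dynamics.

**Theorem 4.** *Let $0<L\le1$, $D\ge1$ and $\kappa\in\{2,\dots,K\}$. For every $n\ge1$ and every planner, even one that may expand arbitrary states, some $(L,D)$-Lipschitz system satisfying condition (b) of Corollary 2 has*

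$$\mathbb E\,R(n)\ge c\,n^{-\alpha-\max\left(\frac1D,\ \frac{\log(1/L)}{\log\kappa}\right)}.$$

*Proof.* Let $\lambda=\min(L,\kappa^{-1/D})$ and $X=\prod_{j=1}^D(0,\lambda^{D-j})$. For $a<\kappa$ set

$$f(y,a)=(\lambda y_2,\dots,\lambda y_D,\ \lambda y_1+a/\kappa).$$

The actions $a\ge\kappa$ move the state like action $0$. Each map multiplies distances by $\lambda$, and the sets $f(X,a)$ for $a<\kappa$ are disjoint subsets of $X$. Start from a point of $X$ with last coordinate $1/\kappa$, which lies in none of these sets. Let $r_0\le1/2$ be the radius of an open ball around this point that is contained in $X$.

Two distinct words over $\{0,\dots,\kappa-1\}$ of lengths at most $N$ lead to states at distance at least $r_0\lambda^N$. To see this, remove their longest common suffix, of length $k$. One remaining word $i$ is nonempty; let $a$ be its last letter. The open ball of radius $r_0\lambda^{|i|}$ around $x_i$ lies in $f(X,a)$, and the state of the other remaining word does not. Restoring the suffix multiplies the distance by $\lambda^k$, and $|i|+k\le N$.

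Take the smallest $h$ with $M=\kappa^h\ge4n$, and let $\delta=r_0\lambda^{h+q}$. For $\omega\in\{0,\dots,\kappa-1\}^h$ define

$$r(y,a)=\tfrac12\mathbf 1\{a<\kappa\}+(\delta/2-\|y-x_\omega\|)_+.$$

An action $a\ge\kappa$ at time $t$ loses $\gamma^t/2$ compared with action $0$. Hence $|\mathcal N_d(1)|\le K^q\kappa^d$ from every state.

Following $\omega$ gives $v^*\ge H/2+\gamma^h\delta/2$. After a first action $a<\kappa$ other than $\omega_0$, the bump cannot be met before time $h+q+1$. The value of that action is thus at most

$$H/2+H\gamma^{h+q+1}\delta/2\le H/2+\gamma^h\delta/4.$$

A first action $a\ge\kappa$ has regret at least $1/2$. The bumps are nonzero on disjoint sets, so Lemma 2 applies with $\epsilon=\gamma^h\delta/4=\Omega(n^{-\log(1/(\gamma\lambda))/\log\kappa})$. By the choice of $\lambda$, this is the stated rate. □

By Corollaries 1 and 2, guided planning with the state distance attains this rate up to a logarithmic factor.

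## 6 Conclusions and future works

Guiding the search by local value estimates raises the exponent of optimistic planning from $\log(1/\gamma)/\log\kappa$ to $(\log(1/\gamma)+\sigma\log K)/\log\kappa$. This needs neither a global grid nor knowledge of the regularity of the system, and the original rates are kept when $\sigma=0$.

Three questions remain open. We do not know whether the logarithmic factor in (8) is necessary when the parameters are unknown. For $L\le1$, our lower bound covers only integer $\kappa$ and $\nu=0$. Finally, smoothness beyond Lipschitz is exploited only in Remark 2, which needs queries at arbitrary states.

## References

[BDB16] L. Buşoniu, A. Daniels, and R. Babuška. Online learning for optimistic planning. *Engineering Applications of Artificial Intelligence*, 55, 2016.

[Bel26a] D. Belomestny. The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076, 2026.

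[Bel26b] D. Belomestny. When does noise make optimal planning easier? arXiv:2612.32437, 2026.

[BGHV19] P. L. Bartlett, V. Gabillon, J. Healey, and M. Valko. Scale-free adaptive planning for deterministic dynamics & discounted rewards. *International Conference on Machine Learning*, 2019.

[BM10] S. Bubeck and R. Munos. Open loop optimistic planning. *Conference on Learning Theory*, 2010.

[CT91] C.-S. Chow and J. N. Tsitsiklis. An optimal one-way multigrid algorithm for discrete-time stochastic control. *IEEE Transactions on Automatic Control*, 36(8), 1991.

[DRS07] H. Dinh, A. Russell, and Y. Su. On the value of good advice: the complexity of A* search with accurate heuristics. *AAAI Conference on Artificial Intelligence*, 2007.

[EQ88] M. V. Eyuboğlu and S. U. H. Qureshi. Reduced-state sequence estimation with set partitioning and decision feedback. *IEEE Transactions on Communications*, 36(1), 1988.

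[Gon85] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38, 1985.

[HM08] J.-F. Hren and R. Munos. Optimistic planning of deterministic systems. *European Workshop on Reinforcement Learning*, 2008.

[LM20] E. Leurent and O.-A. Maillard. Monte-Carlo graph search: the value of merging similar states. *Asian Conference on Machine Learning*, PMLR 129:577–592, 2020.

[Mun14] R. Munos. From bandits to Monte-Carlo tree search: the optimistic principle applied to optimization and planning. *Foundations and Trends in Machine Learning*, 7(1):1–129, 2014.

[PF16] B. Paden and E. Frazzoli. A generalized label correcting method for optimal kinodynamic motion planning. *Workshop on the Algorithmic Foundations of Robotics*, 2016.
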